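# K-Means Clustering with Distributed Dimensions: One Inequality, Used Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Huang and coauthors introduced a one-round protocol for $k$-means on $n$ points whose $d$ coordinates are split among $T$ machines. It sends $Tn+kd$ words and turns a centralized approximation scheme into a $(9+\epsilon)$-approximation. We give a proof of their theorem in a few lines. The local and central stages of the protocol are the same operation on matrices, so one inequality, used twice, bounds the whole error. For a $\lambda$-approximate subroutine this gives the ratio $(\lambda+2\sqrt\lambda)^2$, which is smaller than the original one and which Curtin et al. obtained through optimal transport. Separately, we show that this ratio is exact for every $\lambda>1$, even with two machines.

## 1. Introduction

In $k$-means clustering, one replaces each of $n$ points by one of $k$ centers so as to minimize the total squared error. When different machines store different attributes of the same objects, no machine sees a whole point, and collecting the data costs $nd$ words. Ding et al. (2016) call this the *distributed dimension* model. In their protocol, each machine clusters its own attributes, and a server then clusters a weighted grid formed from the local centers. Their main result, Theorem 1 of that paper, says that this loses only a constant factor. Our purpose is to simplify its proof.

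### 1.1. Formulation

Write $[n]=\{1,\dots,n\}$. The input is an $n\times d$ matrix $P$ whose rows are the points. Its columns are split into blocks $P_1,\dots,P_T$ of widths $d_1,\dots,d_T$, and party $l$ holds $P_l$. For a matrix or a vector, $\|\cdot\|$ is the Euclidean norm of the list of its entries.

We record a clustering of the rows of a matrix $Y$ by overwriting each row with its assigned center. A clustering is thus a matrix $Z$ of the same shape with **at most $k$ distinct rows**, and its cost is $\|Y-Z\|^2$. The least cost, $\mathrm{opt}(Y)$, is the usual $k$-means optimum. A point of integer weight $w$ is written as $w$ equal rows, which changes neither costs nor the optimum. In this notation, a centralized algorithm $\mathcal A$ is a $\lambda$-approximation exactly when its clustering $\mathcal A(Y)$ satisfies

$$
\|Y-\mathcal A(Y)\|^2\le\lambda\,\|Y-Z\|^2\quad\text{for every $Z$ with at most $k$ distinct rows.}\tag{1}
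$$

**Communication model:** The parties talk only to a server, and each number sent costs one word. The server must output $k$ centers and a membership for each of the $n$ points. We charge it for these memberships, whether or not they name nearest centers.

### 1.2. Prior Work

Ding et al. (2016) work with squared distances, one grid cell at a time. They expand each square, bound the sum of the cross terms by Cauchy–Schwarz, and bound the server's cost by a relaxed triangle inequality. They then estimate the local cost and substitute.

The simplest analysis we know is that of Curtin et al. (2020, Section 3), who use the same grid for relational data. They restate $k$-means as the approximation of a probability measure in the Wasserstein distance $W_2$. Their proof rests on three facts:

- a lemma comparing the transport cost of two measures with those of their marginals;
- a description of the optimal transport onto the grid, whose cost splits over the blocks;
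- the triangle inequality for $W_2$, whose standard proof glues two couplings and then applies Minkowski's inequality.

They obtain the ratio $(\lambda+2\sqrt\lambda)^2$. Since $W_2$ minimizes over assignments, their statement concerns the cost after every point is reassigned to its nearest output center.

| Reference | Approximation ratio | Memberships | Tools |
|---|---|---|---|
| Ding et al. (2016) | $2\lambda^2+3\lambda+2\lambda\sqrt{2(\lambda+1)}$ | as output | cellwise expansion, Cauchy–Schwarz, relaxed triangle inequality, an estimate for each stage |
| Curtin et al. (2020) | $(\lambda+2\sqrt\lambda)^2$ | reassigned | transport formulation, marginal lemma, optimal plan onto the grid, triangle inequality for $W_2$ |
| This paper | $(\lambda+2\sqrt\lambda)^2$, tight | as output | inequality (1) summed over blocks, Euclidean triangle inequality |

*Table 1. Three analyses of the grid protocol.*

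**Other Related Work.** Reclustering weighted centers, with an analysis by triangle inequalities, goes back at least to Guha et al. (2003). Writing the $k$-means cost as a matrix norm is standard in dimension reduction (Boutsidis et al., 2010). Cohen et al. (2015, Section 9) use the triangle inequality for that norm to prove a $9+\epsilon$ bound for random projections. Reddy et al. (2026) use Minkowski's inequality to combine local and central errors when the points, rather than the coordinates, are distributed. Li et al. (2022) give a differentially private version of the grid protocol, and Esmailpour & Sintos (2024) obtain better ratios for relational data with different algorithms.

### 1.3. Our Contributions

Section 2 proves the theorem of Ding et al. in full, for the unchanged protocol and without using any earlier result. The ratio and the placement of the two triangle inequalities are those of Curtin et al. Two observations remove the rest of their argument.

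First, the protocol never changes which row belongs to which point. If we keep the rows in order, the input, the weighted grid, the output and the optimum are four vectors in $\mathbb R^{nd}$. There are then no couplings to optimize, project or glue, and no sums over cells.

Second, the server does with one block what the parties do with $T$ blocks. A single optimal clustering of $P$ is a feasible competitor in all $T+1$ calls to $\mathcal A$. One inequality therefore covers both stages, and the optima of the subproblems never appear.

Section 3 derives the $5+\epsilon$ theorem of Ding et al. from the same estimate. Section 4, which the upper bounds do not use, shows that the short proof loses nothing. We know of no earlier matching example.

## 2. $(9+\epsilon)$-Approximation

We restate the protocol and name the two matrices it produces.

> **Algorithm 1** DISTDIM-K-MEANS (Ding et al., 2016)
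>
> 1. Party $l$ runs $\mathcal A$ on $P_l$ and sends its $k$ centers and $n$ memberships to the server.
> 2. The server forms the grid of all concatenations of one center from each party. The $T$ memberships of a point select one grid point. Each grid point is weighted by the number of points that select it.
> 3. The server runs $\mathcal A$ on the weighted grid and outputs the centers. Each point inherits the membership of its grid point.

Listing the selected grid points in the order of the input gives the matrix
$$G=\big(\mathcal A(P_1)\mid\cdots\mid\mathcal A(P_T)\big).$$
Each grid point occurs in $G$ as often as its weight. So $G$ is the server's instance, and the output is $X=\mathcal A(G)$.

**Theorem 1.** *If $\mathcal A$ is a $\lambda$-approximation, then Algorithm 1 sends $Tn+kd$ words and has approximation ratio at most*
$$(\lambda+2\sqrt\lambda)^2\;\le\;2\lambda^2+3\lambda+2\lambda\sqrt{2(\lambda+1)}.$$
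*In particular, a polynomial-time approximation scheme (PTAS) gives ratio $9+\epsilon$ for any $\epsilon>0$.*

*Proof.* Party $l$ sends $n+kd_l$ words, for a total of $Tn+kd$.

Let $O$ be an optimal clustering of $P$, and put $r=\|P-O\|$. Suppose that $Y'$ arises from an $n\times d$ matrix $Y$ by splitting the columns into blocks and applying $\mathcal A$ to each block. The corresponding blocks of $O$ each have at most $k$ distinct rows. Summing (1) over the blocks and taking square roots gives

$$\|Y-Y'\|\le\sqrt\lambda\,\|Y-O\|.\tag{2}$$

Both $P\mapsto G$ (with $T$ blocks) and $G\mapsto X$ (with one block) are of this form. By (2) and the triangle inequality,

$$\|P-G\|\le\sqrt\lambda\,r,\qquad \|G-X\|\le\sqrt\lambda\,\|G-O\|\le\sqrt\lambda\,(\sqrt\lambda\,r+r).\tag{3}$$

Adding the two bounds gives $\|P-X\|\le(\lambda+2\sqrt\lambda)\,r$, as required.

The two ratios in the statement equal $\lambda(2+\sqrt\lambda)^2$ and $\lambda\big(1+\sqrt{2(\lambda+1)}\big)^2$. They compare as claimed because $1+\sqrt\lambda\le\sqrt{2(\lambda+1)}$, and both tend to $9$ as $\lambda\to1$. $\square$

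**Remark 1.** Suppose $\mathcal A$ is randomized, uses fresh randomness in each call, and satisfies (1) in expectation. Conditioning on $Y$ shows that (2) holds for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$. The same proof then gives the same ratio in expectation.

## 3. $(5+\epsilon)$-Approximation

Call the set of points that select a given grid point a *cell*. The second protocol of Ding et al., DISTDIM-K-MEANS-IMPROVED, moves each occupied grid point to the mean of its cell before step 3. To do so, the parties send only their memberships, the server announces the cells, and the parties return their coordinates of the cell means.

**Theorem 2.** *If $\mathcal A$ is a $\lambda$-approximation, then this protocol sends at most $2Tn+k^Td$ words and has ratio at most $\lambda+(\lambda+\sqrt\lambda)^2\le2\lambda^2+3\lambda$. A PTAS gives ratio $5+\epsilon$.*

*Proof.* The three messages cost $Tn$, $Tn$ and at most $k^Td$ words.

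Let $V$ be the linear space of $n\times d$ matrices whose rows agree within each cell. The server's new instance $\bar G$ is the orthogonal projection of $P$ onto $V$. Since $G\in V$, we have $\|P-\bar G\|\le\|P-G\|$. Hence (3) holds for $\bar G$ and the new output $\bar X=\mathcal A(\bar G)$. Since $\bar X\in V$ as well, the two errors are orthogonal:
$$\|P-\bar X\|^2=\|P-\bar G\|^2+\|\bar G-\bar X\|^2\le\big(\lambda+(\lambda+\sqrt\lambda)^2\big)r^2.$$
Finally, $(\lambda+\sqrt\lambda)^2\le2\lambda^2+2\lambda$, and the ratio tends to $5$ as $\lambda\to1$. $\square$

## 4. Lower Bound

The triangle inequalities in the proof of Theorem 1 are equalities when $O,P,G,X$ lie on a line in that order. We construct such an instance in which (2) is also nearly an equality at both stages.

**Theorem 3.** *For every $\lambda>1$ and $\epsilon>0$, there are an integer $k$, an input with $T=2$, and a $\lambda$-approximation $\mathcal A$ for which Algorithm 1 has ratio greater than $(\lambda+2\sqrt\lambda)^2-\epsilon$. All memberships in this run, including the final ones, name nearest centers.*

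*Proof.* We use the following standard estimate.

**Fact 1.** *If the $n$ rows of $Y$ have pairwise squared distances at least $2\delta$, then $\mathrm{opt}(Y)\ge\delta(n-k)$.*

Indeed, the least cost of a cluster of $b\geq1$ points is $1/b$ times the sum of its $\binom b2$ squared pairwise distances. This is at least $\delta(b-1)$, and we sum over the clusters.

*The instance.* Take an integer $q$ large enough that $s=\sqrt{\lambda(1-1/q)}\ge1$. Put
$$t=1+s,\qquad N=2q,\qquad k=2^{N-1}q^N.$$
Rows are indexed by triples $(a,S,j)$, where $a\in[q]^N$, the set $S\subseteq[N]$ has even size, and $j\in[N]\setminus S$. There are $n=q^N\cdot N2^{N-2}=qk$ rows.

Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. For real $u$, define row $(a,S,j)$ of a matrix $M(u)$ as follows. Its second block is $t^2a\in\mathbb R^N$. Its first block consists of $N$ *slots*, each a vector in $\mathbb R^q$, and slot $m$ contains
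$$
\begin{cases}
u\,e_{a_m}&\text{if } m=j,\\
-st\,e_{a_m}&\text{if } m\in S,\\
t\,e_{a_m}&\text{otherwise.}
\end{cases}
$$
Then $\|M(u)-M(u')\|^2=n(u-u')^2$. Set
$$Z=M(t),\qquad P=M(s),\qquad G=M(0),\qquad X=M(-st).$$

*Counting rows.* A row of $Z$ depends only on $a$ and the even set $S$. A row of $X$ depends only on $a$ and the odd set $S\cup\{j\}$. A row of $G_1$ does not depend on $a_j$, so it takes at most $n/q$ values. Thus each of $Z$, $X$ and $G_1$ has at most $k$ distinct rows. So does $P_2=G_2$.

*Separation.* Two different rows have squared distance at least $2$ in $P_1$ and at least $2t^2$ in $G$. To see this, let their indices be $(a,S,j)$ and $(a',S',j')$.

- Suppose $j\ne j'$. In each of the slots $j$ and $j'$, one row of $M(u)$ has length $|u|$ and the other has length at least $t$. For $u\in\{s,0\}$, these slots contribute at least $2(t-u)^2$, which is $2$ and $2t^2$ respectively.
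- Suppose $j=j'$ and the rows differ in a slot $m\ne j$. The two vectors in that slot have lengths at least $t$ and a nonpositive inner product. They contribute at least $2t^2$.
- Otherwise the triples differ only in $a_j$. In $P_1$, slot $j$ contributes $2s^2\ge2$. In $G$, the second block contributes at least $t^4\ge2t^2$.

*The run.* Since $\lambda(n-k)=s^2n$, Fact 1 gives
$$\|P_1-G_1\|^2=s^2n\le\lambda\,\mathrm{opt}(P_1),\qquad\|G-X\|^2=s^2t^2n\le\lambda\,\mathrm{opt}(G).$$
Take any $\lambda$-approximation and alter it to return $G_1$ on $P_1$ and $X$ on $G$. It remains a $\lambda$-approximation. On $P_2$ it must return $G_2=P_2$, since $\mathrm{opt}(P_2)=0$. The rows of $G$ are distinct, so $X$ assigns a single center to each occupied grid point.

Algorithm 1 therefore outputs $X$, and its ratio is at least
$$\frac{\|P-X\|^2}{\|P-Z\|^2}=(s+st)^2=(s^2+2s)^2.$$
This tends to $(\lambda+2\sqrt\lambda)^2$ as $q\to\infty$.

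*Nearest centers.* Every row of $G_1$ has a zero slot, while every slot of a row of $P_1$ has length at least $s$. So the center assigned by party 1, at distance $s$, is a nearest one. Party 2 has zero error.

Now compare row $(a,S,j)$ of $G$ or $P$ with a center of $X$ given by $a'$ and an odd set $S'$. Its own center is at distance at most $s+st=t^2-1$. For any other center, either $a'\neq a$ or, by parity, $S'$ and $S$ differ at some $m\ne j$. The distance is then at least $t^2$, from the second block in the first case and from slot $m$ in the second. $\square$

## 5. Future Work

Theorem 3 determines the best ratio that depends on $\lambda$ alone, but it uses a large $k$ and a specially chosen subroutine. It does not determine the exact ratio for a fixed $k$, or for a particular subroutine such as $k$-means++.
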